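# ADVICE IN FAIR COST-SHARING GAMES: A SHORT PROOF BY A DIFFERENCE OF POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fair cost-sharing game with $n$ players, selfish play can stall at $n$ times the optimal cost. Balcan, Blum, and Mansour showed that advice avoids this. If players experiment with an advertised optimum for polynomially many steps and then commit either to it or to best response, the expected cost is $O(\log(n)\log(nm))$ times optimal, where $m$ is the number of edges. We give a short proof of their theorem, with the stronger and asymptotically tight factor $O(\log n)$. The idea is to subtract from Rosenthal's potential a multiple of the potential of the players who currently follow the advice. This difference satisfies a one-step inequality in every state, and the exploration phase reduces to a linear recurrence. No concentration bound is needed. We also recover their guarantees for fair cost-sharing in the advertising and smoothly adaptive models.

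**Key words.** fair cost-sharing, dynamics in games, potential games, price of stability

**AMS subject classifications.** 68Q25, 91A06, 91A26

## 1. Introduction

When the users of a network split the cost of each edge equally, the quality of the outcome depends on which equilibrium they find. The best equilibrium costs $O(\log n)$ times the optimum $\mathbf{OPT}$, while the worst can cost $n\cdot\mathbf{OPT}$ [1]. Balcan, Blum, and Mansour [4] asked whether a planner can steer play toward the good end of this range by announcing a cheap solution that nobody is obliged to use.

In their *learn-then-decide* model, players move in random order. Up to a time $T^*$, each mover takes her advertised path with probability at least a constant $\alpha>0$ and otherwise plays a best response. Each player then commits, in any way she likes, to one of these two behaviors. The main theorem for this model [4, Theorem 16] says that if an optimum is advertised, then a polynomial $T^*$ gives expected cost $O(\log(n)\log(nm)\mathbf{OPT})$ at every time from $T^*$ on. This paper gives a simpler proof of that theorem.

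### 1.1. Our results

We prove the theorem with the bound $O((1/\alpha)\log(n)\mathbf{OPT})$ (Theorems 5 and 6). The probabilities of following the advice may depend on the whole history, provided they are at least $\alpha$. On directed graphs the factor $\log n$ cannot be lowered, since everyone may commit to best response and some instances have only equilibria of cost $\Omega(\log(n)\mathbf{OPT})$ [1].

The proof in [4] first shows that the advertised paths stay cheap. It separates edges of high and low traffic, and applies Chernoff bounds with a union bound over edges and times. It then applies the Azuma–Hoeffding inequality to a truncated supermartingale to find one cheap state. A further induction controls the expected potential from that state until time $T^*$.

We replace all of these steps by one cancellation (Lemma 3), and we never show that the advertised paths stay cheap. Let $y$ be what the mover would pay on her advertised path if she shared it only with the current followers of the advice. Whatever she chooses, her new path adds at most $y$ to the potential of the game. With probability at least $\alpha$, it adds exactly $y$ to the potential of the followers. So $y$ drops out of the expected change in

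$$\text{(potential of all players)}-\frac1\alpha\,\text{(potential of the followers)}.$$

The same ingredients give the two other central cost-sharing results of [4]: the bound for the advertising model [4, Theorem 3] (our Theorem 2), and the bound for the smoothly adaptive model [4, Theorem 17] (our Theorem 7). In the latter, the factor $\log(nm)$ again disappears. We do not treat party affiliation games.

### 1.2. Related work

*Advice in cost-sharing games.* The models are those of [4], which is the closest earlier work. We know of no proof of the learn-then-decide theorem other than the one there and in its conference version. Three elementary ingredients below come from [4] and are reproved here: the treatment of the commitment phase (Lemma 4), the crude bound (4.2), and the charging argument that ends the proof of Theorem 7. The last of these originates in [3].

*Potentials and convergence.* The potential is Rosenthal's [11], and its comparison with the social cost is due to Anshelevich et al. [1]. Viewing cost shares as marginal contributions to a potential on subsets of players goes back to Hart and Mas-Colell [9]. Deducing fast convergence from an expected drop in potential is a standard method; see [2, 12] and [4, Lemma 15]. Our contribution is the function to which the method is applied.

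*Random sampling and cost shares.* The proof of Theorem 2 compares the cost share of a player outside a random sample with her share inside it. This device is familiar from the sampling lemma of Gärtner and Welzl [7] and from the network design algorithms of Gupta et al. [8].

*Other games.* The advertising model has been applied to network creation [6]. Both it and the learn-then-decide model have been applied to covering and packing games [5].

### 1.3. Organization

Section 2 fixes notation. Section 3 treats the advertising model and is not needed afterward. Section 4 proves the main theorem and then the smoothly adaptive bound. Section 5 concludes.

## 2. Preliminaries

A *fair cost-sharing game* is played by $n\ge2$ players on a directed or undirected graph with $m$ edges of costs $c_e\ge0$. Each player chooses a path between her two terminals. A *state* assigns a path to every player, and a *partial state* assigns paths to some of the players. We write $s_{-i}$ for $s$ with player $i$ deleted.

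Let $s$ be a partial state in which $x_e$ players use edge $e$. Define

$$\mathrm{cost}_i(s)=\sum_{e\in s_i}\frac{c_e}{x_e},\qquad \mathrm{cost}(s)=\sum_i\mathrm{cost}_i(s)=\sum_{e:\,x_e>0}c_e,\qquad \Phi(s)=\sum_e\sum_{j=1}^{x_e}\frac{c_e}{j},$$

where $\mathrm{cost}_i(s)=0$ if $i$ is absent. A *best response* of $i$ minimizes $\mathrm{cost}_i$ given the other players' paths, and $\mathbf{OPT}$ is the least cost of a state. Put $H=1+\frac12+\dots+\frac1n$. Comparing edge by edge gives

$$\Phi(s)-\Phi(s_{-i})=\mathrm{cost}_i(s), \tag{2.1}$$

$$\mathrm{cost}(s)\le\Phi(s)\le H\,\mathrm{cost}(s). \tag{2.2}$$

By (2.1), a move changes $\Phi$ by exactly the change in the mover's cost. In particular, a best response never increases $\Phi$.

Fix an *advertised state* $a$ and let $C=\mathrm{cost}(a)$. If an optimum is advertised, then $C=\mathbf{OPT}$. For a set $R$ of players, let $a_R$ be the restriction of $a$ to $R$. It uses only edges of $a$, so

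$$\mathrm{cost}(a_R)\le C\qquad\text{and}\qquad 0\le\Phi(a_R)\le HC. \tag{2.3}$$

Finally, let

$$y_i(R)=\mathrm{cost}_i(a_{R\cup\{i\}}).$$

This number lies in $[0,C]$ and does not depend on whether $i\in R$.

**Lemma 1.** *Suppose that in a state $s$, the players of $R\setminus\{i\}$ use their advertised paths, and player $i$ uses either $a_i$ or a best response. Then $\mathrm{cost}_i(s)\le y_i(R)$.*

*Proof.* In either case $\mathrm{cost}_i(s)\le\mathrm{cost}_i(a_i,s_{-i})$. Deleting the players outside $R\cup\{i\}$ from $(a_i,s_{-i})$ leaves $a_{R\cup\{i\}}$ and cannot lower the cost of $i$. ∎

## 3. The advertising model

In this model each player joins a set $R$ of *receptive* players independently with probability $\alpha\in(0,1]$. The receptive players take their advertised paths, and the others settle into an arbitrary equilibrium among themselves. Call the resulting state $s^{med}$. All players then make best-response moves until they reach an equilibrium $s^f$.

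**Theorem 2.** *In the advertising model, $\mathbf E[\mathrm{cost}(s^f)]\le HC/\alpha$, even if $s^{med}$ and the later moves are chosen adversarially given $R$.*

*Proof.* Lemma 1 applies to every player in $s^{med}$. With (2.2), this gives

$$\mathrm{cost}(s^f)\le\Phi(s^f)\le\Phi(s^{med})\le H\sum_i y_i(R).$$

Since $y_i(R)$ is independent of the event $i\in R$,

$$\alpha\,\mathbf E\Big[\sum_i y_i(R)\Big]=\mathbf E\Big[\sum_{i\in R}y_i(R)\Big]=\mathbf E[\mathrm{cost}(a_R)]\le C.\qquad∎$$

## 4. The learning-based models

### 4.1. The models

Play starts in an arbitrary state $s^0$, and $s^t$ denotes the state after $t$ steps. In each step, one player $i$ moves either to $a_i$ or to a best response, with ties broken arbitrarily. Fix $\alpha\in(0,1]$. We call a step an *exploration step* if

1. given the history, the mover $i$ is uniformly random, and
2. given the history and $i$, she takes $a_i$ with probability at least $\alpha$.

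*Learn-then-decide model.* The first $T^*$ steps are exploration steps. Each player then commits arbitrarily either to always taking her advertised path or to always playing a best response. We allow any order of moves after time $T^*$.

*Smoothly adaptive model.* Each player adjusts over time her probability of taking her advertised path. The hypothesis of [4, Theorem 17] is that these probabilities exceed $\alpha$ up to a time $T_1$. Thus the first $T_1$ steps are exploration steps, and this is the only property we use.

### 4.2. The main theorem

We need one lemma for each phase. For a state $s$, let $R(s)=\{i:s_i=a_i\}$ be its set of followers, and define

$$\Psi(s)=\Phi(s)-\frac1\alpha\,\Phi(a_{R(s)}).$$

By (2.3),

$$\Phi(s)-HC/\alpha\le\Psi(s)\le\Phi(s). \tag{4.1}$$

**Lemma 3.** *Condition on any history ending in a state $s$, and let $s'$ be the result of an exploration step. Then*

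$$\mathbf E[\Psi(s')]-\Psi(s)\le\frac1n\Big(\frac C\alpha-\mathrm{cost}(s)\Big).$$

*Proof.* Let $R=R(s)$, and condition on the mover $i$. Think of the move as deleting $i$ and then inserting her with her new path. By (2.1) and Lemma 1,

$$
\begin{aligned}
\Phi(s')-\Phi(s)&\le-\mathrm{cost}_i(s)+y_i(R),\\
\Phi(a_{R(s')})-\Phi(a_R)&=-\mathrm{cost}_i(a_R)+y_i(R)\cdot\mathbf 1[s'_i=a_i].
\end{aligned}
$$

The indicator has expectation at least $\alpha$. Subtracting $1/\alpha$ times the second line from the first therefore gives

$$\mathbf E[\Psi(s')\mid i]-\Psi(s)\le\frac1\alpha\,\mathrm{cost}_i(a_R)-\mathrm{cost}_i(s).$$

Now average over $i$ and use $\mathrm{cost}(a_R)\le C$. ∎

**Lemma 4.** *In the learn-then-decide model, $\Phi(s^T)\le\Phi(s^{T^*})+HC$ for every $T\ge T^*$.*

*Proof.* As play proceeds, let $D$ be the set of players who committed to the advice and have moved since time $T^*$. These players never change paths again, and best responses do not increase $\Phi$. So $\Phi$ can increase only when a player $i$ joins $D$. By (2.1) and Lemma 1, it then increases by at most $y_i(D)=\Phi(a_{D\cup\{i\}})-\Phi(a_D)$. These bounds telescope, and their sum is at most $HC$ by (2.3). ∎

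The main theorem follows by solving a recurrence.

**Theorem 5.** *In the learn-then-decide model, for every $T\ge T^*$,*

$$\mathbf E[\mathrm{cost}(s^T)]\le\Big(1+\frac2\alpha\Big)HC+e^{-T^*/(nH)}\,\Phi(s^0).$$

*In particular, if $C>0$ and $T^*\ge nH\ln(1+\Phi(s^0)/C)$, then the expected cost is at most $4HC/\alpha$.*

*Proof.* By (2.2) and (4.1), $\mathrm{cost}(s)\ge\Psi(s)/H$. Hence, for $t<T^*$, Lemma 3 gives

$$\mathbf E[\Psi(s^{t+1})]-\frac{HC}\alpha\le\Big(1-\frac1{nH}\Big)\Big(\mathbf E[\Psi(s^t)]-\frac{HC}\alpha\Big).$$

Iterating and using $\Psi(s^0)\le\Phi(s^0)$, we get

$$\mathbf E[\Psi(s^{T^*})]\le HC/\alpha+e^{-T^*/(nH)}\Phi(s^0).$$

Finally, (2.2), Lemma 4, and (4.1) give $\mathrm{cost}(s^T)\le\Psi(s^{T^*})+HC/\alpha+HC$. ∎

### 4.3. An exploration time independent of the edge costs

The exploration time in Theorem 5 is polynomial in the length of the input, with costs written in binary. If $T^*$ is to depend on $n$ alone, any correct statement must account for players who have never moved. For example, take two parallel edges of costs $1$ and $M>1$, and start everyone on the second. Under random order the expected cost at time $T$ is at least $(1-1/n)^TM$, which is unbounded in $M$.

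The proof in [4] deals with this by assuming the high-probability event that every player moves early (see the proof of Lemma 14 there). We prove the theorem in that form, and also in an unconditional form that isolates the unavoidable term.

Let $T_0=\lceil3nH\ln n\rceil=O(n\log^2n)$, and let $A$ be the event that every player moves during the first $T_0$ steps. If these are exploration steps, then

$$\mathbf{Pr}[\text{not }A]\le ne^{-T_0/n}\le n^{-2}.$$

Let $u_T$ be the total cost of the edges used by players who have not moved by time $T$. By Lemma 1 with $R=\emptyset$, a player pays at most $C$ just after she moves. She pays at least a $1/n$ share of each of her edges, so her path has total cost at most $nC$. Thus, at every time $T$,

$$u_T\le\mathrm{cost}(s^T)\le u_T+n^2C. \tag{4.2}$$

**Theorem 6.** *In the learn-then-decide model with $T^*\ge2T_0$, for every initial state and every $T\ge T^*$,*

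$$\mathbf E[\mathrm{cost}(s^T)\mid A]\le\frac{4HC}\alpha\qquad\text{and}\qquad\mathbf E[\mathrm{cost}(s^T)]\le\frac{5HC}\alpha+\mathbf E[u_T].$$

*Proof.* Condition on any history of the first $T_0$ steps in which $A$ holds. Then $\Phi(s^{T_0})\le Hn^2C$ by (2.2) and (4.2). Apply Theorem 5 to the play from time $T_0$ on. At least $T_0$ exploration steps remain, so the expected cost at time $T$ is at most

$$(1+2/\alpha)HC+n^{-3}Hn^2C\le4HC/\alpha.$$

This proves the first bound. By (4.2), the complement of $A$ contributes at most $n^{-2}\cdot n^2C=C$ to $\mathbf E[\mathrm{cost}(s^T)-u_T]$, which proves the second. ∎

The term $u_T$ vanishes once every player has moved, for instance once all have acted on their commitments. It is also a lower bound on the cost. So Theorem 6 determines the unconditional expected cost to within an additive $5HC/\alpha$.

### 4.4. Extension to the smoothly adaptive model

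Two players have the same *type* if they have the same source and sink.

**Theorem 7.** *Suppose that every type present has at least $k$ players, and that the first $T_1=T_0+\lceil2Hn^4\rceil$ steps are exploration steps. Then, with probability at least $1-2/n$,*

$$\mathrm{cost}(s^T)\le(1+2/\alpha)\,e^{m/k}\,C\qquad\text{for all }T\ge T_1.$$

*For constant $\alpha$, $k=\Omega(m)$, and an advertised optimum, this is $O(\mathbf{OPT})$.*

*Proof.* Condition on a history of the first $T_0$ steps in which $A$ holds. If $C=0$, then (4.2) proves the claim, so assume $C>0$. Let $\tau$ be the first time $t\ge T_0$ with $\mathrm{cost}(s^t)\le2C/\alpha$, and let $\tau'=\min(\tau,T_1)$.

By Lemma 3, each step between $T_0$ and $\tau'$ lowers $\Psi$ by at least $C/(\alpha n)$ in conditional expectation. Also $\Psi(s^{T_0})\le Hn^2C$, and $\Psi\ge-HC/\alpha$ always. Summing over these steps gives

$$\mathbf E[\tau'-T_0]\le\frac{\alpha n}{C}\Big(Hn^2C+\frac{HC}\alpha\Big)\le2Hn^3.$$

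By Markov's inequality, $\tau>T_1$ with probability at most $1/n$. Removing the conditioning, we have $\tau\le T_1$ with probability at least $1-2/n$.

We finish with the charging argument of [3, 4]. Let $U$ consist of the edges of $a$ and all edges used from time $\tau$ up to the current time, and let $c(U)$ be their total cost. Then $c(U)$ bounds the current social cost, and at time $\tau$ it is at most $(1+2/\alpha)C$.

Only a best response can enlarge $U$. Just before such a move, some player of the mover's type pays at most $c(U)/k$, and the mover would pay no more than that by copying this player's path. Her best response is at least as cheap, and she pays in full for each edge outside $U$. So $c(U)$ grows by a factor of at most $1+1/k$. This happens at most $m$ times, and $(1+1/k)^m\le e^{m/k}$. ∎

## 5. Discussion and conclusions

Lemma 3 holds in every state, so the proof needs no information about the distribution of the set of followers. This is why the concentration bounds disappear, together with the factor $\log(nm)$, and why history-dependent probabilities require no extra work. The graph structure is never used either: the proofs apply unchanged when strategies are arbitrary sets of shared resources and a type is a strategy set.

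Two questions remain. The first, raised in [4], is whether a guarantee like Theorem 7 holds with few players of each type, once the probabilities of following the advice may fall to zero. The second concerns undirected graphs, for which a recent preprint [10] bounds the price of stability by $O((\log\log n)^2)$. It would be interesting to know whether well-chosen advice can lead these dynamics to a comparable cost.
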